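\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb,amsmath,hyperref}

\title{Iterated perturbations of diagonal matrices by band random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\si}{\sigma}
\newcommand{\Si}{\Sigma}
\newcommand{\La}{\Lambda}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\newtheorem{Th}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rmq}{Remark}

\begin{document}

\begin{abstract}
A diagonal matrix is perturbed by a small Hermitian random matrix, the sum is
replaced by the diagonal matrix of its ordered eigenvalues, and this is repeated.
We prove that the spectrum follows a deterministic flow when the dimension tends
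to infinity and the step to zero. We assume convergence of the initial spectrum
in $W_2$, centered uncorrelated diagonal noise, a Lindeberg condition, and weak
convergence of the variance profile to a measure with absolutely continuous
marginals. The limit equation includes the heat equation and the complex Burgers
equation. It can create atoms and have several weak solutions, and we find the
inequality which selects the right one. Each profile thus has its own central
limit theorem. The Gaussian, semicircle, Bernoulli and arcsine laws are among
the limits.
\end{abstract}

\maketitle

\section{Evolution of the spectrum under repeated perturbations}

Benaych-Georges and Enriquez \cite{BE} computed the first order effect of a band
matrix $\sqrt{\eps/n}\,X_n$ on the spectral density $\rho$ of a large diagonal
matrix. Under regularity assumptions, the eigenvalues move with velocity
$H[\tau(s,\cdot)\rho](s)$, where $H$ is the Hilbert transform and $\tau$ is the
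variance profile written as a function of the eigenvalues. For a constant
profile, they integrate this velocity and obtain the Burgers equation of free
probability. For other profiles the formula holds only at $\eps=0$, because the
perturbation moves the eigenvectors. We ask what happens if one diagonalizes after
each perturbation, and applies the same profile again in the new eigenbasis.

It turns out that the first order formula does not always determine the answer.
The missing condition comes from Ky Fan's inequality for the eigenvalues of a sum.

\bigskip

For each $n$, let $X_{n,1},X_{n,2},\ldots$ be independent copies of a Hermitian
or real symmetric random matrix $X_n=[x^n_{i,j}]_{i,j=1}^n$. Let $\eps_n>0$, and
let $D_{n,0}$ be a deterministic real diagonal matrix with nondecreasing entries.
Writing $\lambda(A)$ for the eigenvalues of $A$ in nondecreasing order, we set
\begin{equation}\label{chain}
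D_{n,k+1}=\diag\lambda\Big(D_{n,k}+\sqrt{\frac{\eps_n}{n}}\,X_{n,k+1}\Big).
\end{equation}

Let $\K$ be the cone of nondecreasing functions in $L^2(0,1)$, taken
right-continuous, with scalar product $\langle\cdot,\cdot\rangle$ and norm
$\|\cdot\|$. The \emph{law} of $f\in\K$ is the image of Lebesgue measure by $f$.
Thus $f$ is the quantile function of its law, and the distance of $\K$ is the
Wasserstein distance $W_2$. We encode the spectrum at time $t$ by the function
$f^n_t\in\K$ equal on $[\frac{i-1}n,\frac in)$ to the $i$th diagonal entry of
$D_{n,\lfloor t/\eps_n\rfloor}$.

A \emph{profile} is a finite symmetric positive measure $\Si$ on $[0,1]^2$ whose
marginals are absolutely continuous. Its mass is denoted by $|\Si|$. The measure
itself may be singular, as happens for narrow bands. With
$\tr=\frac1n\operatorname{Tr}$, our hypotheses are the following.
\begin{enumerate}
\item[(a)] The numbers $\si_n^2(i,j):=\E|x^n_{i,j}|^2$ are finite, and the
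diagonal entries $x^n_{i,i}$ are centered and pairwise uncorrelated.
\item[(b)] The measures
$\Si_n:=\si_n^2(\lceil nx\rceil,\lceil ny\rceil)\ud x\ud y$ converge weakly to a
profile $\Si$.
\item[(c)] The functions $f^n_0$ converge in $L^2$ to some $f_0$.
\item[(d)] We have $\eps_n\to0$, and $Y_n:=\sqrt{\eps_n/n}\,X_n$ satisfies the
Lindeberg condition
$$\eps_n^{-1}\,\E\tr\min(Y_n^2,|Y_n|^3)\longrightarrow0 .$$
\end{enumerate}

To describe the limit, we use the divided differences
$$u[x,y]=\frac{u(x)-u(y)}{x-y},\qquad u[x,x]=u'(x).$$
For $u\in\K$ they are defined and finite $\Si$-almost everywhere. Let $\T$ be the
set of real $C^2$ functions on $\R$ with bounded second derivative. For $f\in\K$
and $g\in\T$, put
$$\La(f,g)=\frac12\int g'[f(x),f(y)]\ud\Si(x,y).$$
When $\Si=\si^2(x,y)\ud x\ud y$, this is the first order term of \cite{BE} in
symmetrized form. A \emph{weak solution} is a continuous path $(f_t)_{t\ge0}$ in
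$\K$ such that
\begin{equation}\label{weak}
\int_0^1g(f_t)-\int_0^1g(f_0)=\int_0^t\La(f_r,g)\ud r
\qquad(g\in\T,\ t\ge0).
\end{equation}
We call it \emph{admissible} if moreover
\begin{equation}\label{adm}
\langle\phi,f_{t_2}-f_{t_1}\rangle\ \ge\
\frac12\int_{t_1}^{t_2}\!\!\int\frac{\phi[x,y]}{f_r[x,y]}\ud\Si(x,y)\ud r
\qquad(\phi\in\K,\ t_1<t_2),
\end{equation}
where $0/0=0$ and $c/0=+\infty$ for $c>0$.

\begin{Th}\label{main}
{\rm(i)} For every profile $\Si$ and every $f_0\in\K$, there is a unique
admissible solution $f$ starting from $f_0$.

{\rm(ii)} Under {\rm(a)--(d)}, for every $T>0$,
$$\sup_{t\le T}\|f^n_t-f_t\|\longrightarrow0\qquad\text{in probability.}$$

{\rm(iii)} If $f$ and $\tilde f$ are admissible solutions for the profiles $\Si$
and $\tilde\Si$, then
$$\|f_t-\tilde f_t\|^2\le\|f_0-\tilde f_0\|^2
+t\int\Big(\sqrt{\mathrm d\Si}-\sqrt{\mathrm d\tilde\Si}\Big)^2 .$$

{\rm(iv)} A weak solution whose law has no atom for almost every $t$ is
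admissible.
\end{Th}

When the size of the steps is kept fixed, this gives a central limit theorem.

\begin{Th}\label{clt}
For every profile $\Si$, there is a unique $q\in\K$ such that
\begin{align}
\int_0^1q\,h(q)&=\int h[q(x),q(y)]\ud\Si(x,y)
&&(h\in C^1(\R),\ h'\text{ bounded}),\label{stein}\\
\langle\phi,q\rangle&\ge\int\frac{\phi[x,y]}{q[x,y]}\ud\Si(x,y)
&&(\phi\in\K).\label{stein2}
\end{align}
For strictly increasing $q$, \eqref{stein} implies \eqref{stein2}. The law
$\gamma_\Si$ of $q$ is centered with variance $|\Si|$, and
$\Si\mapsto\gamma_\Si$ is continuous from the weak topology to $W_2$.

Run \eqref{chain} with $\eps_n=1$. Assume {\rm(a)}, {\rm(b)} and
$\sup_n\E\tr|X_n/\sqrt n|^3<\infty$. If $k_n\to\infty$ and
$\tr D_{n,0}^2=o(k_n)$, then the spectral law of $D_{n,k_n}/\sqrt{k_n}$ converges
to $\gamma_\Si$ in $W_2$, in probability.
\end{Th}

\begin{rmq}
If $\E\tr|X_n/\sqrt n|^3$ is bounded, then (d) holds for every sequence
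$\eps_n\to0$, so no relation between $\eps_n$ and $n$ is needed. This covers
independent centered Gaussian entries with $\frac1n\sum_j\si_n^2(i,j)\le C$,
whatever the band width, since Wick's formula gives
$\E\tr(X_n/\sqrt n)^4\le3C^2$. In general the off-diagonal entries need not be
independent, centered, or even random.
\end{rmq}

\begin{rmq}
Let $\Si=\si^2\ud x\ud y$, and suppose that the law of $f_t$ has density $\rho_t$
and distribution function $N_t$. Formally, \eqref{weak} reads
$$\partial_t\rho_t(s)+\partial_s\big\{\rho_t(s)H[\tau_t(s,\cdot)\rho_t](s)\big\}=0,
\qquad\tau_t(s,s')=\si^2(N_t(s),N_t(s')),$$
and \eqref{adm} is a one-sided weak form of
$$\partial_tf_t(x)=\operatorname{p.v.}\int_0^1\frac{\si^2(x,y)}{f_t(x)-f_t(y)}\ud y .$$
Inequality \eqref{adm} plays the part of the entropy condition of a conservation
law, with atoms as shocks. Section \ref{shocks} shows that atoms do appear and
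that uniqueness fails without \eqref{adm}, even for smooth $\si$.
\end{rmq}

\begin{rmq}
One step of \eqref{chain} was analyzed, down to its fluctuations, in \cite{BEM}.
There too, an evolution equation is obtained only for constant profiles. Two cases
of \eqref{weak} are known as limits of particle systems. The constant profile gives
the limit of Dyson's Brownian motion \cite{RS}. A profile $a(x)\ud x$ carried by
the diagonal gives the limit of rank-based diffusions, which Jourdain and Reygner
\cite{JR} established for continuous $a$ with a strictly increasing primitive
(they also allow a drift, and need only a first moment). Wasserstein contraction is
known in both cases \cite{BDLL,JR}. The viscosity theory of \cite{BDLL} also
treats interactions depending regularly on the positions of the particles. In
Theorem \ref{main} the interaction depends on the ranks, with no regularity or
nondegeneracy beyond the absolute continuity of the marginals of $\Si$. We do not
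obtain a rate of convergence.

The closest matrix model we know is that of Allez and Guionnet \cite{AG}, who
alternate, in fixed dimension, invariant Gaussian steps with steps that are
diagonal in the current eigenbasis. The selection of an entropy solution by
repeated sorting, and its description in a cone of monotone functions, go back to
Brenier \cite{Br84,Br09} for scalar conservation laws. The recursion \eqref{chain}
may be seen as a noncommutative version of his scheme. Our proof of (iii) uses
Kruzhkov's doubling of variables.

Finally, \eqref{stein} is Stein's identity when $\Si$ is uniform on the diagonal.
When $\Si$ has a density $\tau(q(x),q(y))$, it says that $\tau$ is a free Stein
kernel of $\gamma_\Si$ \cite{FN,CFM}. Those papers look for a kernel given the
law. Theorem \ref{clt} finds the law given the kernel as a function of the ranks.
\end{rmq}

The proof of Theorem \ref{main} rests on two lemmas. The first one sums the first
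order expansion along the chain. We write $\eps=\eps_n$,
$Y_{n,k}=\sqrt{\eps/n}\,X_{n,k}$, and $\La_n$ for $\La$ with $\Si_n$ in place of
$\Si$. For $\eta\ge0$, we introduce the tilted matrices
$$A_k=D_{n,k}+\eta\diag(1/n,2/n,\ldots,1),$$
and the functions $\iota(x)=x$ and $\iota_n(x)=(\lfloor nx\rfloor+1)/n$.

\begin{lem}\label{sum}
Assume {\rm(a)--(d)}. Let $\eta\ge0$, and let $g''\in C_c^\infty(\R)$ or
$g(s)=s^2$. Put
$$e_k=\tr g(A_k+Y_{n,k+1})-\tr g(A_k)-\eps\La_n(f^n_{k\eps}+\eta\iota_n,g).$$
Then $\E\max_{m\le T/\eps}|\sum_{k<m}e_k|\to0$ for every $T$.
\end{lem}

\begin{proof}
The matrix facts used here can be found in \cite{Bh}. For Hermitian $A,Y$, let
$Q_A(Y)$ be the second derivative of $r\mapsto\tr g(A+rY)$ at $0$. In a basis
where $A=\diag(\alpha_i)$, the Daleckii--Krein formula gives
$$Q_A(Y)=\frac1n\sum_{i,j}g'[\alpha_i,\alpha_j]\,|Y_{i,j}|^2 .$$
We treat in turn the three terms of
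$$\tr g(A+Y)-\tr g(A)=\tr (g'(A)Y)+\tfrac12Q_A(Y)+R,$$
where $R=\int_0^1(1-r)(Q_{A+rY}(Y)-Q_A(Y))\ud r$. Let $\Theta(x)=x^3/(1+x)$. Both
$\Theta$ and $\Theta(\sqrt{\cdot}\,)$ are increasing and convex on $[0,\infty)$,
and $\frac12\min(x^2,x^3)\le\Theta(x)\le\min(x^2,x^3)$.

\emph{The remainder.} It vanishes if $g(s)=s^2$. Otherwise, write
$g''(s)=\int e^{i\xi s}w(\xi)\ud\xi$ with $w$ in the Schwartz class. Since
$g'[a,b]=\int_0^1g''(va+(1-v)b)\ud v$,
$$Q_A(Y)=\int_\R w(\xi)\int_0^1\tr\big(e^{i\xi vA}Ye^{i\xi(1-v)A}Y\big)\ud v\ud\xi .$$
Replacing $A$ by $A+rY$ changes the trace by two terms of the form
$\tr(\Delta YUY)$, where $U$ is unitary and
$\Delta=e^{i\xi'(A+rY)}-e^{i\xi'A}$ with $|\xi'|\le|\xi|$. The decreasing singular
values $s_j(\Delta)$ are at most $2$. By Duhamel's formula, their partial sums are
bounded by those of $|\xi|s_j(Y)$. This weak majorization gives
$$\sum_j\Theta(s_j(\Delta))\le\sum_j\Theta(|\xi|s_j(Y))
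\le(1+|\xi|^3)\sum_j\Theta(s_j(Y)).$$
For $0\le a\le2$ and $b\ge0$ we have $ab^2\le3\Theta(a)+3\Theta(b)$: if $b\le a$,
then $ab^2\le a^3\le3\Theta(a)$, and otherwise $a\le\min(2,b)\le3b/(1+b)$. By the
inequalities of von Neumann and Horn,
$$|\tr(\Delta YUY)|\le\frac1n\sum_js_j(\Delta)s_j(Y)^2
\le3(2+|\xi|^3)\tr\Theta(|Y|).$$
Hence $|R|\le C_g\tr\Theta(|Y|)$. By (d), the sum of the absolute values of the
remainders over $T/\eps$ steps tends to $0$ in $L^1$.

\emph{The linear term.} By (a), the variables $\tr(g'(A_k)Y_{n,k+1})$ are
martingale increments with conditional variance at most
$\eps\beta_n\tr g'(A_k)^2$, where $\beta_n=\max_i\si_n^2(i,i)/n^2$. This number is
the $\Si_n$-mass of a square of side $1/n$, so it tends to $0$ because $\Si$ has
no atom. By (a) again,
$\E\tr D_{n,k}^2=\tr D_{n,0}^2+k\eps|\Si_n|$, so $\E\tr g'(A_k)^2$ is bounded for
$k\le T/\eps$. Doob's inequality shows that this martingale is negligible.

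\emph{The quadratic term.} The variable $Z_k=\frac12Q_{A_k}(Y_{n,k+1})$ has
conditional mean $\eps\La_n(f^n_{k\eps}+\eta\iota_n,g)$, and $|Z_k|\le C_g\zeta_k$
with $\zeta_k=\tr Y_{n,k+1}^2$. By Jensen's inequality,
$$\min(\zeta_k,\zeta_k^2)\le2\Theta(\sqrt{\zeta_k})\le2\tr\Theta(|Y_{n,k+1}|),$$
so $\E\min(\zeta_k,\zeta_k^2)=o(\eps)$. Split $Z_k$ into $Z_k\one_{\zeta_k\le1}$
and $Z_k\one_{\zeta_k>1}$, and subtract the conditional means. The first parts form
a martingale of total variance $o(1)$. The sum of the $L^1$ norms of the second
parts is $o(1)$.
\end{proof}

The second lemma passes from test functions of the eigenvalue to test functions of
the rank.

\begin{lem}\label{rank}
Let $(u_t)$ be a continuous path in $\K$, with $u_t$ strictly increasing for
almost every $t$. Suppose that for all convex $g\in\T$ and all $t_1<t_2$,
\begin{equation}\label{super}
\int_0^1g(u_{t_2})-\int_0^1g(u_{t_1})\ge\int_{t_1}^{t_2}\La(u_r,g)\ud r .
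\end{equation}
Then $u$ satisfies \eqref{adm}.
\end{lem}

\begin{proof}
Suppose first that $\phi\in C^\infty[0,1]$ and $\phi'\ge c>0$. Let $\kappa$ be a
smooth even probability density supported in $[-1,1]$, and
$\kappa_\delta=\delta^{-1}\kappa(\cdot/\delta)$. Let $\nu_r$ be the law of $u_r$,
$N_r$ its distribution function, and $w_r$ the quantile function of
$\nu_r*\kappa_\delta$. Then $|w_r-u_r|\le\delta$. The function
$$\Phi_r=\phi\circ(N_r*\kappa_\delta)$$
is smooth, bounded and nondecreasing, and $\Phi_r(w_r)=\phi$. Let $V_r$ be a
primitive of $\Phi_r$, and $g_r=V_r*\kappa_\delta$, which is a convex element of
$\T$. For $r'<r$, the convexity of $V_r$ and \eqref{super} give
$$\langle\phi,w_r-w_{r'}\rangle\ge\int_0^1\big(V_r(w_r)-V_r(w_{r'})\big)
=\int_0^1\big(g_r(u_r)-g_r(u_{r'})\big)\ge\int_{r'}^r\La(u_v,g_r)\ud v .$$
Since $|N_r*\kappa_\delta-N_v*\kappa_\delta|\le\|\kappa_\delta\|_\infty\|u_r-u_v\|$,
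the map $r\mapsto g_r''=\Phi_r*\kappa_\delta'$ is continuous for the uniform norm.
Summing over a partition of $[t_1,t_2]$ whose mesh tends to $0$, we get
\begin{equation}\label{smooth}
\langle\phi,w_{t_2}-w_{t_1}\rangle\ge\int_{t_1}^{t_2}\La(u_r,g_r)\ud r .
\end{equation}

Fix a time at which $u_r$ is strictly increasing, and drop it from the notation.
Then $N$ is continuous and $N(u(x))=x$. We claim that, as $\delta\to0$,
\begin{equation}\label{pointwise}
g'[u(x),u(y)]\longrightarrow\frac{\phi[x,y]}{u[x,y]}\qquad\Si\text{-almost everywhere.}
\end{equation}
For $x\ne y$, this holds because $g'\to\phi\circ N$ pointwise. For $x=y$, we may
assume that $p=u'(x)$ exists and is finite. Put $s=u(x)$. If $p>0$, then $N$ has
derivative $1/p$ at $s$, so that
$\Phi(s+\delta v)=\phi(x)+\delta v\phi'(x)/p+o(\delta)$ uniformly in $|v|\le1$.
Therefore
$$g''(s)=\frac1\delta\int\Phi(s-\delta v)\kappa'(v)\ud v\longrightarrow\frac{\phi'(x)}p .$$
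If $p=0$, then $\nu([s-a,s+a])/a\to\infty$ as $a\to0$. Since $\kappa*\kappa(0)>0$,
we get $g''(s)\ge c\,(\nu*\kappa_\delta*\kappa_\delta)(s)\to\infty$. This proves
\eqref{pointwise}, and Fatou's lemma in \eqref{smooth} gives \eqref{adm} for
$\phi$.

For a general $\phi\in\K$, truncate $\phi$ at $\pm k$, extend it by constants,
convolve with $\kappa_{\delta_k}$ for small enough $\delta_k\to0$, and add $x/k$.
The resulting functions $\phi_k$ are of the previous type and converge to $\phi$
in $L^2$. Moreover $\phi_k(x)\to\phi(x)$ and $\phi_k'(x)\to\phi'(x)$ wherever
$\phi$ is differentiable. Fatou's lemma concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
A function of $\K$ is strictly increasing exactly when its law has no atom, so
(iv) follows from Lemma \ref{rank}.

\emph{Stability and uniqueness.} Let $a,\tilde a$ be the densities of
$\Si,\tilde\Si$ with respect to $m=\Si+\tilde\Si$. For $\eta>0$, put
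$$B(r,t)=\langle f_r+\eta\iota,\tilde f_t+\eta\iota\rangle,\qquad
P_{r,t}(x,y)=\frac{\tilde f_t[x,y]+\eta}{f_r[x,y]+\eta}.$$
Apply \eqref{adm} to $f$ with $\phi=\tilde f_t+\eta\iota$, and to $\tilde f$ with
$\phi=f_r+\eta\iota$. In the sense of distributions on $(0,\infty)^2$, this gives
$$\partial_rB\ge\frac12\int P_{r,t}\,a\ud m,\qquad
\partial_tB\ge\frac12\int P_{r,t}^{-1}\,\tilde a\ud m .$$
Hence $(\partial_r+\partial_t)B\ge\int\sqrt{a\tilde a}\ud m$. As $B$ is
continuous, we can mollify it and integrate along the diagonal. Letting
$\eta\to0$, we obtain
$$\langle f_t,\tilde f_t\rangle\ge\langle f_0,\tilde f_0\rangle
+t\int\sqrt{a\tilde a}\ud m .$$
On the other hand, \eqref{weak} with $g(s)=s^2$ gives
\begin{equation}\label{energy}
\|f_t\|^2=\|f_0\|^2+t|\Si|,
\end{equation}
and similarly for $\tilde f$. Expanding $\|f_t-\tilde f_t\|^2$ proves (iii), and
hence the uniqueness in (i).

\emph{The inequality satisfied by the matrices.} Assume (a)--(d). Choose a
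countable set $\T_0$ of functions with second derivative in $C_c^\infty$, with the
following property: every $g\in\T$ is the $C^2_{\rm loc}$ limit of a sequence in
$\T_0$ with uniformly bounded second derivatives, whose terms are convex if $g$ is.
Any subsequence has a further subsequence along which the maxima of Lemma
\ref{sum} tend to $0$ almost surely, for all $g\in\T_0\cup\{s^2\}$ and all rational
$\eta,T$. Fix an outcome for which this holds. It suffices to prove convergence
for this outcome.

Ky Fan's inequality \cite{Bh} states that $\lambda(A+A')$ is majorized by
$\lambda(A)+\lambda(A')$ for Hermitian $A,A'$. Take $A=D_{n,k}+Y_{n,k+1}$ and
$A'=\eta\diag(i/n)$. Then $\lambda(A)+\lambda(A')$ is the diagonal of $A_{k+1}$,
so that for convex $g$,
$$\tr g(A_{k+1})\ge\tr g(A_k+Y_{n,k+1}).$$
For $\eta=0$ this is an equality, whether or not $g$ is convex. Summing over $k$,
we get for convex $g\in\T_0$ and rational $\eta$, locally uniformly in $t_1<t_2$,
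\begin{equation}\label{discrete}
\int_0^1g(f^n_{t_2}+\eta\iota_n)-\int_0^1g(f^n_{t_1}+\eta\iota_n)
\ge\int_{t_1}^{t_2}\La_n(f^n_r+\eta\iota_n,g)\ud r+o(1),
\end{equation}
with equality for all $g\in\T_0\cup\{s^2\}$ when $\eta=0$. In particular,
\begin{equation}\label{norms}
\|f^n_t\|^2\longrightarrow\|f_0\|^2+t|\Si|\qquad\text{locally uniformly in }t.
\end{equation}

\emph{Passage to the limit.} By Helly's theorem, closed balls of $\K$ are compact
in $L^1$. The maps $f\mapsto\int g(f)$, $g\in\T_0$, are continuous in $L^1$ and
separate the points of $\K$, so they define the $L^1$ topology on these balls.
By the equality case of \eqref{discrete}, each $t\mapsto\int g(f^n_t)$ is uniformly
Lipschitz up to $o(1)$. By the Arzel\`a--Ascoli theorem, any subsequence thus has a
further one along which $f^n_t\to f_t$ in $L^1$, locally uniformly in $t$, for some
$L^1$-continuous path $f$ in $\K$ starting from $f_0$.

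By monotonicity, $f^n_r(x_n)\to f_r(x)$ whenever $x_n\to x$ and $f_r$ is
continuous at $x\in(0,1)$. The other points $x$ form a countable set, which the
marginals of $\Si$ do not charge. The function $g'[\cdot,\cdot]$ is bounded and
continuous. Hence (b) and the extended continuous mapping theorem give
$$\La_n(f^n_r+\eta\iota_n,g)\longrightarrow\La(f_r+\eta\iota,g).$$
By dominated convergence, we can pass to the limit in \eqref{discrete}, and then
from $\T_0$ to $\T$. Thus $f$ satisfies \eqref{weak}, and $f+\eta\iota$ satisfies
\eqref{super}. In particular \eqref{energy} holds. Convergence in $L^1$ together
with convergence of the $L^2$ norms implies convergence in $L^2$. So $f$ is
continuous in $L^2$ and, by \eqref{norms}, $f^n_{t_n}\to f_t$ in $L^2$ whenever
$t_n\to t$. This is locally uniform convergence in $L^2$.

For $\eta>0$, the functions $f_t+\eta\iota$ are strictly increasing, so Lemma
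\ref{rank} yields
$$\langle\phi,f_{t_2}-f_{t_1}\rangle\ge
\frac12\int_{t_1}^{t_2}\!\!\int\frac{\phi[x,y]}{f_r[x,y]+\eta}\ud\Si\ud r .$$
Letting $\eta\downarrow0$, we see that $f$ is admissible. By uniqueness it does
not depend on the subsequence or on the outcome, which proves (ii).

\emph{Existence.} Given $\Si$ and $f_0$, let $X_n$ be real symmetric with
independent centered Gaussian entries, where $\si_n^2(i,j)$ is $n^2$ times the
$\Si$-mass of the $(i,j)$th square of side $1/n$. Define $f_0^n$ by averaging
$f_0$ on the intervals $[\frac{i-1}n,\frac in)$, and take $\eps_n$ small enough
for (d). The argument above produces an admissible solution.
\end{proof}

\begin{proof}[Proof of Theorem \ref{clt}]
Conditions \eqref{weak} and \eqref{adm} are invariant under
$f_t\mapsto f_{c^2t}/c$. By uniqueness, the admissible solution starting from $0$
has the form $\sqrt t\,q$. For any $q\in\K$, the derivative of \eqref{weak} at
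time $t$ along the path $\sqrt t\,q$ is \eqref{stein} with
$h=g'(\sqrt t\,\cdot)$, and \eqref{adm} reduces to \eqref{stein2}. The first two
assertions now follow from Theorem \ref{main} (i) and (iv). The choices $h=1$ and
$h(s)=s$ give the mean and the variance.

The matrices $D_{n,k}/\sqrt{k_n}$ follow \eqref{chain} with step $1/k_n$, and
satisfy (a)--(d) with $f_0=0$. Theorem \ref{main} (ii) at $t=1$ gives their
convergence.

Finally, let profiles $\Si^j$ converge weakly to $\Si$. For each $j$, take the
Gaussian model of the existence proof with profile $\Si^j$ and $f_0=0$. Choose its
size $n_j>n_{j-1}$ so large that both quantities in (d) are below $1/j$, and that
its spectral law at time $1$ is within $1/j$ of $\gamma_{\Si^j}$ with probability
at least $1/2$. These models satisfy (a)--(d) along $(n_j)$, with profile $\Si$.
The proof of Theorem \ref{main} applies along any sequence of dimensions, so
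$\gamma_{\Si^j}\to\gamma_\Si$.
\end{proof}

\section{Examples}

In this section, $\mu_t$ is the law of the admissible solution $f_t$.

\subsection{The heat equation and the complex Burgers equation}\label{heat}
Let $\Si$ be the Lebesgue measure on the square. To identify the flow we may take
$X_n$ in the GUE. By unitary invariance, the spectrum of $D_{n,k}$ is then
distributed as that of $D_{n,0}+\sqrt{k\eps_n/n}\,X_n$. Hence, by \cite{Vo},
$\mu_t$ is the free convolution of $\mu_0$ with the semicircle law of variance $t$.

Now let $\Si$ be the uniform probability measure on the diagonal. This is the limit
for every narrow band,
$$\si_n^2(i,j)=\frac n{2w_n}\one_{1\le|i-j|\le w_n},\qquad w_n\in\mathbb N,\quad
1\le w_n=o(n).$$
Then $\La(f,g)=\frac12\int g''(f)$, and \eqref{weak} is the heat equation. The
classical convolution of $\mu_0$ with the Gaussian law of variance $t$ solves it
and has no atom, so it equals $\mu_t$ by Theorem \ref{main} (iv).

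Both flows can be obtained without any randomness. The heat flow arises from
$x^n_{i,j}=\sqrt{n/2}\,\one_{|i-j|=1}$. The free one arises from
$$x^n_{i,j}=\sqrt2\,\sin\Big(\frac{\pi ij}{n+1}\Big)\one_{i\ne j}.$$
Indeed, $X_n/\sqrt n$ is bounded in norm by the orthogonality of the discrete sine
transform. Off the diagonal, $(x^n_{i,j})^2=1-\cos(2\pi ij/(n+1))$, and the matrix
of these cosines has norm at most $\sqrt{n+1}$, which gives (b).

\subsection{Other central limits}
Let $\Si$ be the uniform probability measure on the antidiagonal $x+y=1$. Then
$q(x)=\operatorname{sign}(x-\frac12)$ satisfies \eqref{stein}, and satisfies
\eqref{stein2} with equality. So $\gamma_\Si$ is the symmetric Bernoulli law. Thus
the increasing, independent and decreasing couplings of two uniform variables give
the limit laws of the classical, free and Boolean central limit theorems.

The arcsine law, which is the limit in the monotone central limit theorem,
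corresponds to
$$\si^2(x,y)=1-\cos(\pi x)\cos(\pi y).$$
Indeed, $\si^2=1-\frac12q(x)q(y)$ with $q(x)=-\sqrt2\cos(\pi x)$. For
$h(s)=1/(z-s)$, \eqref{stein} reads $zG-1=G^2-\frac12(zG-1)^2$, which holds for the
Cauchy transform $G(z)=(z^2-2)^{-1/2}$ of the law of $q$. Expanding in $1/z$ gives
\eqref{stein} for polynomials, hence for all $h$. Since
$\int\si^2(x,y)\ud y=1$, the Gaussian matrix $X_n/\sqrt n$ with this profile has a
semicircular limit \cite{Sh}, and so does the normalized sum of any number of
copies. The intermediate diagonalizations therefore change the limit.

The $\theta$-deformed Gaussian laws $\nu_\theta$, $|\theta|<1$, also come from
profiles with uniform marginals. Their monic orthogonal polynomials satisfy
$sP_k=P_{k+1}+\frac{1-\theta^k}{1-\theta}P_{k-1}$, and the operator
$\Gamma:P_k\mapsto\theta^kP_k$ has a nonnegative kernel $K(s,s')$ with respect to
$\nu_\theta$ \cite{BKS}. Multiplication by $s$ is $S=a+a^*$, where
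$a^*P_k=P_{k+1}$, and $[a,S]=\Gamma$. This gives the known identity (see
\cite{FN})
$$\int s^{m+1}\ud\nu_\theta=\langle1,[a,S^m]1\rangle
=\sum_{j<m}\langle S^j1,\Gamma S^{m-1-j}1\rangle ,$$
with scalar products in $L^2(\nu_\theta)$. It is \eqref{stein} for $h(s)=s^m$, the
quantile function $q$ of $\nu_\theta$, and $\si^2=K(q(x),q(y))$. Since
$\nu_\theta$ has compact support and no atom, $\gamma_\Si=\nu_\theta$.

Without a constraint on the marginals, \emph{the laws $\gamma_\Si$ are exactly the
centered laws with finite variance}. Given a centered $q\in\K$, take
$\si^2=\frac12(q(x)-q(y))^2$, the Stein kernel of Peccati and Speicher reported in
\cite{CFM}. Then \eqref{stein} and \eqref{stein2} both follow from
$\frac12\iint(\phi(x)-\phi(y))(q(x)-q(y))\ud x\ud y=\langle\phi,q\rangle$, valid
for all $\phi\in L^2$.

\subsection{Iterated perturbation by a standard band matrix}
Let $\si^2(x,y)=\frac1{2\ell}\one_{|x-y|\le\ell}$, and write $\gamma_\ell$ for
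$\gamma_\Si$. By Theorem \ref{clt} and Section \ref{heat}, $\gamma_\ell$ varies
continuously from a semicircle law at $\ell=1$ to the standard Gaussian law as
$\ell\to0$. Taking $\phi=\iota$ in \eqref{stein2} shows that $1/q[x,y]$ is
$\Si$-integrable. Hence $q$ is strictly increasing, and
$$I(\phi)=\tfrac12\|\phi\|^2-\int\log|\phi(x)-\phi(y)|\ud\Si$$
is finite at $q$. As in the transport proofs of \cite{LP}, \eqref{stein2} and
$\log r\le r-1$ give $I(\phi)\ge I(q)+\frac12\|\phi-q\|^2$ on $\K$. So
$\gamma_\ell$ minimizes the continuum energy of the finite-range log-gas, whose
crossover from the semicircle to the Gaussian law was studied by formal and
numerical methods in \cite{SK}. We can locate its edge.

\begin{prop}
Let $\ell<1/2$ and $b=\sqrt{2\log(1/\ell)}$. The law $\gamma_\ell$ is symmetric,
and the supremum $M$ of its support satisfies
$$b-\sqrt{2\log2}\ \le\ M\ \le\ b+\frac{10}b .$$
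\end{prop}

\begin{proof}
Uniqueness gives $q(1-x)=-q(x)$ almost everywhere. Apply \eqref{stein} to the odd
function with $h'(s)=\min(C,(2p-1)s^{2p-2})$, for which
$h[s,s']\le\frac{2p-1}2(s^{2p-2}+s'^{\,2p-2})$. The marginals of $\Si$ are bounded
by Lebesgue measure, so letting $C\to\infty$ gives
$\int q^{2p}\le(2p-1)\int q^{2p-2}$. Hence
\begin{equation}\label{subg}
\int_0^1e^{\xi q}\le e^{\xi^2/2}\qquad(\xi\in\R).
\end{equation}

For the upper bound, put $c_p=\ell^{-1}\int_{q>b}(q-b)^p$. By \eqref{subg},
$c_0\le1$. By monotone approximation of $h'$, \eqref{stein} holds for
$h(s)=(s-b)_+^p$, $p\ge1$. Separate the pairs $(x,y)$ according to whether one or
both of $q(x),q(y)$ exceed $b$. This gives
$$bc_p\le2c_{p-1}+\frac12\sum_{j=0}^{p-1}c_jc_{p-1-j}.$$
By induction, $c_p$ is at most $(\frac5{2b})^p$ times the $p$th Catalan number.
So $c_p\le(10/b)^p$, and $M\le b+10/b$.

For the lower bound, put $J(v)=\int_v^1q=J(1-v)$. By Jensen's inequality and
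\eqref{subg}, $e^{\xi J(v)/v}\le e^{\xi^2/2}/v$, so that
$J(v)\le v\sqrt{2\log(1/v)}$. Let $\phi'=J^{-2}\one_{[\ell,1-\ell]}$ and
$L=\int_\ell^{1-\ell}1/J$. Then $\langle\phi,q\rangle=\int\phi'J=L$. For a positive
measure $m$ on $(0,1)$, Fubini's theorem gives
$$\int\frac{m((x\wedge y,x\vee y])}{|x-y|}\ud\Si\le m((0,1)),$$
with equality if $m$ is carried by $[\ell,1-\ell]$. With $m=\mathrm dq$, we get
$\int q[x,y]\ud\Si\le2M$. With $m=\sqrt{\phi'}\ud v$ and Jensen's inequality, we
get $\int\sqrt{\phi[x,y]}\ud\Si\ge L$. By the Cauchy--Schwarz inequality and
\eqref{stein2},
$$L^2\le\int\frac{\phi[x,y]}{q[x,y]}\ud\Si\ \int q[x,y]\ud\Si\le2ML .$$
Therefore
$$M\ge\frac L2\ge\int_\ell^{1/2}\frac{\mathrm dv}{v\sqrt{2\log(1/v)}}
=b-\sqrt{2\log2}.$$
\end{proof}

\subsection{Creation of atoms and failure of uniqueness}\label{shocks}
Let $\mu_0$ be uniform on $[-1,1]$, and let $\Si$ be any profile of mass $1$
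carried by $[\frac14,\frac34]^2$, for instance one with smooth $\si$. Then
\emph{$\mu_t$ has an atom for some $t\le1$}. Suppose not. Then
$p(t)=\mu_t(\R\setminus[-1,1])$ is continuous on $[0,1]$, and $p(0)=0$. Choose
$g\in\T$ vanishing on $[-1,1]$ and positive elsewhere. As long as $p(r)<\frac14$,
we have $|f_r|\le1$ on $(\frac14,\frac34)$, so $\La(f_r,g)=0$, and \eqref{weak}
keeps $p$ equal to $0$. By continuity, $p(1)=0$. But $\mu_1$ has second moment
$\frac43$ by \eqref{energy}, a contradiction.

Next, let $U=(0,\frac14)$ and $V=(\frac34,1)$, and let $\Si$ be any profile of mass
$1$ carried by $(U\times V)\cup(V\times U)$. Again $\si$ may be smooth. The two
functions
$$q=\sqrt2\,(\one_V-\one_U),\qquad\tilde q(x)=\operatorname{sign}(x-\tfrac12)$$
both satisfy \eqref{stein}: the two sides equal $h[\sqrt2,-\sqrt2]$ for $q$, and
$h[1,-1]$ for $\tilde q$. Hence \emph{$\sqrt t\,q$ and $\sqrt t\,\tilde q$ are
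distinct weak solutions starting from $0$}. When $\Si$ is uniform on these two
squares, $q$ satisfies \eqref{stein2} with equality. The matrices then select
$\frac14\delta_{-\sqrt{2t}}+\frac12\delta_0+\frac14\delta_{\sqrt{2t}}$, although
$\frac12\delta_{-\sqrt t}+\frac12\delta_{\sqrt t}$ also obeys the first order
formula at every time.

\end{document}
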